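# Jacobian Constraints for Identifiable Nonlinear Independent Component Analysis: A Rank-One Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Independent Component Analysis (ICA) can be made identifiable by restricting the mixing function. Many familiar restrictions, such as being isometric, conformal, triangular or volume preserving, require the Jacobian to lie in a matrix group $G$. We determine exactly which closed groups $G$ give an identifiable model when the mixing is an unknown linear map followed by such a diffeomorphism of $\mathbb R^d$. This happens if and only if the Lie algebra of $G$ contains no matrix of rank one. In that case the sources are recovered up to permutation, scale and shift, provided at most one is Gaussian and each has a positive continuous density on some interval. The result covers nonparametric classes, including holomorphic flows of any depth and harmonic coupling layers. For every other group, even a linear mixture can have spurious solutions. We also characterize local identifiability for all closed groups and show that it is strictly weaker.

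## 1 Introduction

A learned representation can only be expected to reflect the factors behind the data if the data distribution determines these factors. ICA studies this question for observations $x=f(s)$ of independent sources $s_1,\dots,s_d$. The answer is positive for linear $f$ [5] and negative for unrestricted $f$ [11].

One remedy is to observe auxiliary variables [12]. Another is to restrict $f$. Results of the second kind exist for post-nonlinear maps [24], local isometries and maps close to them [9, 4], and maps with sparse or sufficiently diverse Jacobians [27, 19]. Orthogonal Jacobian columns were proposed in [6]. Very flexible classes can be handled if the sources are special. Examples are piecewise affine maps with Gaussian mixture sources [13, 25], and real analytic maps with a known source density that has kinks [17].

Our starting point is the work of Buchholz, Besserve and Schölkopf [3]. They prove that conformal maps are identifiable under very weak assumptions on the sources, show that volume preserving maps are not, and attribute the difference to rigidity. Both classes have the form $\{Df\in G\}$ for a group $G$. We ask which property of $G$ decides identifiability. Our contributions are as follows.

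- We prove identifiability for every closed group whose Lie algebra contains no rank-one matrix (Theorem 1). The group may be reducible, and neither the sources nor the mixing need be generic.
- We construct spurious solutions for all other groups (Theorem 2).
- We characterize the groups that are locally identifiable in the sense of [3] (Theorem 3).
- We prove a Liouville-type theorem: in the absence of rank-one matrices, every admissible diffeomorphism of $\mathbb R^d$ extends to a holomorphic automorphism of $\mathbb C^d$ (Theorem 4).

Section 2 fixes the setting. Sections 3 and 4 treat the two kinds of groups, and Section 5 returns to rigidity. The proofs are in the appendix.

## 2 Setting

Let $d\ge2$ and let $G\subset \mathrm{GL}(d,\mathbb R)$ be a closed subgroup with Lie algebra $\mathfrak g$.

**Definition 1.** Let $\mathcal D_G$ be the group of smooth diffeomorphisms $h$ of $\mathbb R^d$ with $Dh(x)\in G$ for all $x$. The function class of $G$ is
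$$\mathcal F_G=\{h\circ A:\ h\in\mathcal D_G,\ A\in \mathrm{GL}(d,\mathbb R)\}.$$

The unknown matrix $A$ means that the source axes need not be aligned with the structure preserved by $G$. In particular, every class contains linear ICA.

Let $\mathcal P$ be the set of product probability measures on $\mathbb R^d$ in which each factor has a positive continuous density on some nonempty open interval. Nothing is assumed outside that interval. Let $\mathcal P_0\subset\mathcal P$ consist of the measures with at most one Gaussian factor. It contains the class $\mathcal P_{\rm conf}$ of [3].

**Definition 2** ([3]). A pair $(\mathcal F,\mathcal P_0)$ is *identifiable up to* a group $\mathcal S$ if, for $f,f'\in\mathcal F$ and $\mathbb P,\mathbb P'\in\mathcal P_0$, the equality $f_*\mathbb P=f'_*\mathbb P'$ forces $f'^{-1}\circ f$ to agree with an element of $\mathcal S$ on the support of $\mathbb P$.

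We use the group $\mathcal S_{\rm aff}$ generated by permutations, coordinate-wise scalings and shifts. We also use the larger group $\mathcal S_{\rm reparam}$ generated by permutations and coordinate-wise diffeomorphisms. The next notion is standard for $G$-structures [14].

**Definition 3.** $G$ is *elliptic* if $\mathfrak g$ contains no matrix of rank one.

| Constraint | Nonparametric | Identifiable | Locally identifiable |
|---|---|---|---|
| Isometric or conformal | no | yes | yes |
| Holomorphic on $\mathbb C^n$, $n\ge2$ | yes | yes | yes |
| Harmonic coupling | yes | yes | yes |
| Triangular | yes | no | yes |
| Symplectic, volume preserving, or none | yes | no | no |

*Table 1: Theorems 1–3 applied to some classes $\mathcal F_G$.*

## 3 Results for elliptic groups

Our main result reduces the nonlinear problem to the linear one.

**Theorem 1.** *Let $G$ be elliptic, $f,f'\in\mathcal F_G$ and $\mathbb P,\mathbb P'\in\mathcal P$. If $f_*\mathbb P=f'_*\mathbb P'$, then $f'^{-1}\circ f$ is affine.*

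Gaussian sources are allowed here. Identifiability of linear ICA ([5], see also [3, Theorem 1]) now gives the following.

**Corollary 1.** *If $G$ is elliptic, then $(\mathcal F_G,\mathcal P_0)$ is identifiable up to $\mathcal S_{\rm aff}$.*

The proof of Theorem 1 is in Appendix C. It restricts the change of variables formula to the cosets of a minimal invariant subspace. There the log-densities are forced to be polynomials, and their leading terms are incompatible with a nonlinear map.

**Elliptic classes can be large.** We give three examples.

1. *Holomorphic flows.* Complex linear maps have even real rank, so $\mathrm{GL}(n,\mathbb C)\subset\mathrm{GL}(2n,\mathbb R)$ is elliptic. The class contains all compositions of invertible complex affine maps and layers $(z,y)\mapsto(e^{u(y)}z+v(y),y)$ with $u,v$ entire. All $2n$ real sources are identified.
2. *Harmonic coupling.* For $u$ harmonic on $\mathbb R^n$, the Jacobian of $(z,y)\mapsto(z+\nabla u(y),y)$ is $\begin{pmatrix}\mathrm{Id}&B\\0&\mathrm{Id}\end{pmatrix}$ with $B$ symmetric and traceless. Such a $B$ never has rank one. Any other linear space of matrices $B$ without rank-one elements works too.
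3. *Several complex structures.* Consider the maps that fix $y\in\mathbb R^{2n}$ and send $z_a\in\mathbb C$ to $e^{u_a(y)}z_a+v_a(y)$, where $u_a,v_a$ are holomorphic for a prescribed complex structure depending on $a$. In the Lie algebra, the two rows belonging to $z_a$ have rank zero or two, so the group is elliptic.

**Role of the assumptions.** The maps must be defined on all of $\mathbb R^d$. Indeed, if $s_1,s_2$ are independent standard half-normal variables, then $\log(s_1+is_2)$ has independent real and imaginary parts. This is a variant of the polar coordinate example in [3]. Some regularity of the sources is needed as well. Every permutation of a finite subset of $\mathbb C^2$ extends to a holomorphic automorphism [23], so finitely supported sources are not identifiable in general.

## 4 Results for non-elliptic groups

A single rank-one matrix destroys identifiability.

**Theorem 2.** *Suppose $G$ is not elliptic. Then there are $f\in\mathcal F_G$, an invertible linear map $f'$, and product measures $\mathbb P,\mathbb P'$ with positive analytic densities and no Gaussian factor, such that $f_*\mathbb P=f'_*\mathbb P'$ and $f'^{-1}\circ f\notin\mathcal S_{\rm reparam}$.*

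The construction, in Appendix D, uses the classical independence of the sum and the ratio of two gamma variables [16]. Related exceptional laws occur in causal discovery [26]. Combining the two theorems gives the classification.

**Corollary 2.** *For a closed group $G\subset\mathrm{GL}(d,\mathbb R)$, the following are equivalent.*

1. *$\mathfrak g$ contains no matrix of rank one.*
2. *$(\mathcal F_G,\mathcal P_0)$ is identifiable up to $\mathcal S_{\rm aff}$.*
3. *$(\mathcal F_G,\mathcal P_0)$ is identifiable up to $\mathcal S_{\rm reparam}$.*

Sufficiency of the criterion passes to the subclass $\mathcal D_G$. Necessity uses that the matrix $A$ is unknown.

**Local identifiability.** We state the local notion of [3, Definition 5] for smooth families. Let $\nu$ be the uniform measure on $C_d=(0,1)^d$. A *deformation* is a family of embeddings $f_t:C_d\to\mathbb R^d$, $|t|<T$, that is jointly smooth and analytic in $t$, such that each $Df_t$ takes values in one coset $GA_t$.

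**Definition 4.** $G$ is *locally identifiable* if two deformations $f_t,\Phi_t$ must coincide whenever $f_0=\Phi_0$, $(f_t)_*\nu=(\Phi_t)_*\nu$ for all $t$, and $f_t=\Phi_t$ on a fixed neighbourhood of $\partial C_d$.

**Theorem 3.** *A closed group $G$ fails to be locally identifiable if and only if there is a skew-symmetric matrix $\Theta\ne0$ such that $\Theta S\in\mathfrak g$ for every symmetric matrix $S$.*

The condition says that the class admits all Hamiltonian vector fields $\Theta\nabla H$. The radius dependent rotations of [11] and the flows in [3, Theorem 6] come from such fields. Thus, if a group admits any local spurious solution, it already admits one of this known type.

Taking $S=\mathrm{Id}$ shows that $\mathfrak g$ must then contain a matrix with non-real eigenvalues. Hence the triangular group is locally identifiable, although it is not identifiable.

## 5 Relation to rigidity theory

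In [3, Section 6], conformal maps, which have finitely many parameters, are contrasted with volume preserving maps, which can interpolate any finite set of point constraints. Theorem 1 shows that this is not the dividing line. Volume preserving holomorphic automorphisms of $\mathbb C^2$ have the same interpolation property [23], and they are identifiable.

The relevant condition is an infinitesimal version of the absence of rank-one connections, which rules out laminates in elastic solids [1]. It has the following global consequence, which takes the place of Liouville's theorem in our argument.

**Theorem 4.** *If $G$ is elliptic, then every $h\in\mathcal D_G$ extends to a holomorphic automorphism of $\mathbb C^d$.*

The proof is in Appendix B. The spurious solution of Theorem 2 is built from $\log(1+e^\tau)$, which is real analytic but has complex singularities. So real analyticity would not suffice for Theorem 1, and we need the entire extension.

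## 6 Discussion

For function classes defined by a matrix group, both identifiability and local identifiability can be read off from the Lie algebra. In the identifiable case, the only ambiguities are those of linear ICA.

Three matters are not settled here. First, we treat diffeomorphisms of the whole space, so our results do not contain the theorems of [3] on conformal maps of subdomains. Second, matrices with orthogonal columns do not form a group, so orthogonal coordinate transformations are not covered. Third, we give no stability estimate, which a finite sample theory would require.

# Appendix

Appendix A lists the known results that we use. Appendix B analyses the groups $\mathcal D_G$ and proves Theorem 4. Theorem 1 is proved in Appendix C, and Theorems 2 and 3 in Appendix D.

## A Mathematical background

A map between real vector spaces is *entire* if it extends holomorphically to the complexification. An *exponential polynomial* is a finite sum $\sum_\kappa P_\kappa(\tau)e^{\kappa\tau}$ with polynomials $P_\kappa$ and frequencies $\kappa\in\mathbb C$. These are exactly the distributions on $\mathbb R$ that are annihilated by a nonzero differential operator with constant coefficients. An exponential polynomial that is not a polynomial has order one as an entire function.

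**Elliptic equations** [10]. Distributional solutions of a linear elliptic equation with analytic coefficients and analytic right-hand side are analytic.

Let $p$ be a homogeneous polynomial with no real zero except $0$. A fundamental solution of $p(\partial)$ is analytic away from $0$. Hence all solutions of $p(\partial)u=0$ on the unit ball extend holomorphically to one fixed complex neighbourhood of $0$. By scaling, solutions on $\mathbb R^d$ are entire. Bounded solutions on $\mathbb R^d$ are constant, because their Fourier transform is supported at $0$.

**Borel's theorem** [2]. If $g_1,\dots,g_r$ are entire functions on $\mathbb C^d$ with nonconstant pairwise differences, then $e^{g_1},\dots,e^{g_r}$ are linearly independent. The case $d>1$ follows from the case $d=1$ by restriction to a generic line.

**Pólya's theorem** [22]. Let $B,u$ be entire functions on $\mathbb C$. If $B$ has positive order and $B\circ u$ has finite order, then $u$ is a polynomial. For nonconstant $u$, the order of $B\circ u$ is then $\deg u$ times the order of $B$.

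**Lie algebras.** We use the theorems of Levi, Weyl and Burnside. By Palais' theorem [20], a finite-dimensional Lie algebra of vector fields that is generated by complete fields consists of complete fields. By the Jacobson–Morozov theorem, every ad-nilpotent element $e$ of a real semisimple Lie algebra lies in the image of $(\operatorname{ad}e)^2$. We also need the real form of Cartan's classification.

**Theorem 5** ([15, 18]). *Let $K$ be an infinite-dimensional Lie algebra of polynomial vector fields on a real vector space $W$. Assume that $K$ is graded by degree, contains the constant fields, and has a linear part $K_0$ that acts irreducibly. Then $W$ can be identified with $\mathbb F^n$, where $\mathbb F\in\{\mathbb R,\mathbb C\}$, so that $K$ consists of $\mathbb F$-polynomial fields and one of the following holds.*

1. *$n=1$ and $K$ contains all such fields.*
2. *$n\geq 2$ and $K$ contains all divergence-free ones.*
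3. *$n\geq2$, $K$ contains all Hamiltonian ones for a constant $\mathbb F$-symplectic form, and $K_0\subset\mathfrak{sp}(\mathbb F^n)+\mathbb F\,\mathrm{Id}$.*

In these three cases we set $\mathfrak s=\mathbb F\,\mathrm{Id}$, $\mathfrak{sl}(\mathbb F^n)$ and $\mathfrak{sp}(\mathbb F^n)$, respectively. Then $\mathfrak s$ is an ideal of $K_0$.

**Abel's elimination method.** The next lemma is a form of a classical device from web geometry [21]. Webs were applied to independence-preserving maps of the plane in [8]. For $\mathbb F=\mathbb C$, all derivatives in the lemma are holomorphic Wirtinger derivatives.

**Lemma 1.** *Let $u_1,\dots,u_q$, $q\ge2$, be $\mathbb F$-analytic functions on $\mathbb F^n$ with nowhere vanishing differentials. Suppose $du_1\wedge du_k\not\equiv0$ for $k\ge2$. Then there are a linear differential operator $T$ and functions $c_1,\dots,c_m$ with $c_m\not\equiv0$ such that, for every distribution $\varphi$ on $\mathbb F$,*
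$$T(\varphi\circ u_k)=0\quad(k\ge2),\qquad T(\varphi\circ u_1)=\sum_{r=1}^m c_r\,(\partial^r\varphi)\circ u_1 .$$
*The $c_r$ and the coefficients of $T$ are polynomials in derivatives of positive order of the $u_k$.*

*Proof.* For any operator with such coefficients, the chain rule gives $T(\varphi\circ u_k)=\sum_r c_{k,r}(\partial^r\varphi)\circ u_k$. Start with $T=\mathrm{Id}$. Take the least $k\ge2$ for which some $c=c_{k,r}$ is not identically zero. Choose $X=(\partial_au_k)\partial_b-(\partial_bu_k)\partial_a$ with $Xu_1\not\equiv0$, and replace $T$ by $(cX-(Xc))\circ T$.

Since $Xu_k=0$, each $c_{k,r'}$ is replaced by $c\,Xc_{k,r'}-c_{k,r'}Xc$. So the number of nonzero coefficients for $u_k$ drops. Those for $u_2,\dots,u_{k-1}$ remain zero. The top coefficient for $u_1$ is multiplied by $c\,Xu_1\not\equiv0$. The process therefore ends with the required operator. There is no term with $r=0$, because $T1=0$. ∎

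## B Structure of the function classes

In this section $G$ is connected and $V=\mathbb R^d$. Let $\mathcal L$ be the Lie algebra of smooth vector fields $X$ on $V$ with $DX(x)\in\mathfrak g$ for all $x$. It is closed under translations and under taking homogeneous Taylor components.

**Lemma 2.** *Pullback by any $h\in\mathcal D_G$ preserves $\mathcal L$. In particular, the columns of $(Dh)^{-1}$ and of $Dh\circ h^{-1}$ lie in $\mathcal L$. If $G$ is elliptic, there is a homogeneous polynomial $p$ of degree $2d$, positive on $\mathbb R^d\setminus\{0\}$, with $p(\partial)X=0$ for all $X\in\mathcal L$. In that case all fields in $\mathcal L$ are entire.*

*Proof.* For $Y=(Dh)^{-1}(X\circ h)$, symmetry of second derivatives gives
$$DY=(Dh)^{-1}(DX\circ h)Dh-(Dh)^{-1}\partial_Y Dh .$$
Both terms lie in $\mathfrak g$. The columns in the statement are the pullbacks of constant fields by $h$ and by $h^{-1}$.

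Let $\Pi$ be the orthogonal projection onto $\mathfrak g^\perp$ and put $\sigma(\xi)v=\Pi(v\xi^\top)$. Then $\sigma(\partial)X=0$ for $X\in\mathcal L$. Ellipticity says that $\sigma(\xi)$ is injective for real $\xi\ne0$. By Cramer's rule, $p=\det(\sigma^\top\sigma)$ has the required properties. ∎

**Quotients and fibres.** Let $E$ be the quotient of $V$ by a $G$-invariant subspace, and let $W\subset E$ be a minimal nonzero invariant subspace. Every $h\in\mathcal D_G$ descends to a diffeomorphism of $E$, which we also call $h$. It permutes the cosets of $W$, so the *fibre maps*
$$h_y:W\to W,\qquad h_y(z)=h(y+z)-h(y),\qquad y\in E,$$
are diffeomorphisms fixing $0$.

Likewise $\mathcal L$ descends to a Lie algebra $\mathcal L_E$ on $E$. Let $L$ be its polynomial part. Let $N\subset L$ be the ideal of $W$-valued fields, and let $N_0$ be the space of linear fields in $N$. Define
$$\mathcal K=\{X|_W:\ X\in\mathcal L_E,\ X(0)\in W\}.$$
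This is a Lie algebra of vector fields on $W$, and by Lemma 2 every fibre map preserves it. Its polynomial part $K$ is graded, contains the constant fields, and has the irreducible linear part $K_0=\mathfrak g|_W$. Each homogeneous element of $K$ is the restriction of a homogeneous element of $L$.

**Lemma 3.** *If $\dim K<\infty$, then $\mathcal K=K$ and all fibre maps are linear.*

*Proof.* The Taylor components of $X\in\mathcal K$ at any point lie in $K$. So all derivatives of $X$ of high order vanish, and $\mathcal K=K$.

Let $K^c$ be the subalgebra generated by the complete fields in $K$. It contains the constant fields $W$ and the linear fields $K_0$. It is preserved by the fibre maps. It is also preserved by dilations, so it is graded. By Palais' theorem, all its elements are complete.

Suppose $K^c$ is semisimple. A constant field $e\ne0$ is ad-nilpotent, so $[e,[e,X]]=2e$ for some $X\in K^c$. By the grading we may take $X$ homogeneous quadratic. Then $X(\tau e)=\tau^2e$, so $X$ is not complete. This is a contradiction.

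Hence $K^c$ has a nonzero abelian ideal. Differentiation shows that any nonzero ideal contains a nonzero constant field. By irreducibility it contains $W$. If the ideal is abelian, it commutes with $W$ and therefore equals $W$. Thus $W$ is the only nonzero abelian ideal, and each $h_y$ preserves it. This means that $Dh_y$ is constant. ∎

The next lemma is in the spirit of Guillemin's description of ideals in transitive Lie algebras [7].

**Lemma 4.** *Suppose $\dim K=\infty$, and let $\mathbb F,n,\mathfrak s$ be as in Theorem 5. Let $R$ be the real span of the maps $\omega\circ A:E\to\mathbb F$, where $A\in N_0$ and $\omega$ is an $\mathbb F$-linear form on $W$.*

1. *$R$ is a $G$-invariant $\mathbb F$-vector space that separates the points of $W$.*
2. *$N_0$ contains every map $\sum_a\eta_a(\cdot)w_a$, with $\eta_a\in R$ and $w_a\in W$, whose restriction to $W$ lies in $\mathfrak s$.*
3. *If $\eta\in R$, $\eta|_W\ne0$ and $k\ge1$, then $\eta^kw\in L$ for some nonzero $w\in W$.*

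*Proof.* For $n\ge2$ choose coordinates on $W$, with $z_1,z_n$ a conjugate pair of Darboux coordinates in the symplectic case. Set
$$v=e_1,\qquad \xi=z_n,\qquad H=\operatorname{diag}(1,0,\dots,0,-1)\in\mathfrak s,\qquad\lambda=1 .$$
For $n=1$ let the vector $v$ and the $\mathbb F$-linear form $\xi$ be arbitrary and nonzero, and set $H=-\mathrm{Id}$, $\lambda=-1$.

In all cases $\xi^kv\in K$ for every $k$. Since $\partial_wL\subset N$ for $w\in W$, each $\xi^kv$ is the restriction of a homogeneous field in $N$. In particular, the ideal $N_0|_W$ of $K_0$ contains $\xi v\in\mathfrak s$. It follows that $N_0|_W\supset\mathfrak s$, by simplicity of $\mathfrak s$ if $n\ge2$ and because $v$ is arbitrary if $n=1$.

Given a splitting $E=W\oplus E'$, write a linear map $E\to W$ as the pair $(a,\alpha)$ of its restrictions. We choose $E'$ so that $(S,0)\in N_0$ for all $S\in\mathfrak s$.

- For $n\ge2$, Levi's theorem lifts $\mathfrak s$ to a subalgebra of $N_0$. Weyl's theorem gives a complement $E'$ invariant under the lift. The lift vanishes on $E'$ because it is $W$-valued.
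- For $n=1$, let $E'$ be the kernel of an element of $N_0$ that restricts to $\mathrm{Id}$. For $(a,\alpha)\in N_0$ we have $[(\mathrm{Id},0),(a,\alpha)]=(0,\alpha)$, so $(a,0)\in N_0$.

For $(a,\alpha)\in N_0$ and $S\in\mathfrak s$ we have $[(S,0),(a,\alpha)]=([S,a],S\alpha)$ with $[S,a]\in\mathfrak s$. Hence $(0,S\alpha)\in N_0$. By Burnside's theorem, products of elements of $\mathfrak s$ span $\operatorname{End}_{\mathbb F}W$. So $(0,M\alpha)\in N_0$ for every $M\in\operatorname{End}_{\mathbb F}W$.

Consequently $R=W^*\oplus R'$, where $W^*$ is the $\mathbb F$-dual of $W$ and $R'$ is spanned by the forms $\omega\circ\alpha$ on $E'$. Moreover $(0,\eta'w)\in N_0$ for all $\eta'\in R'$ and $w\in W$. This proves (2). It also proves (1), since $G$ normalizes $N_0$ and acts $\mathbb F$-linearly on $W$.

Extend $\xi$ and $H$ by zero on $E'$. Let $X\in N$ be homogeneous of degree $k$ with $X|_W=\xi^kv$. Since $\exp N_0$ preserves $N$, the fields
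$$x\mapsto e^{t(H-\lambda)}X\big(e^{-t(H+1)}x\big)$$
lie in $N$. As $t\to\infty$, the map $e^{-t(H+1)}$ tends to a projection into $W$ that preserves $\xi$. The map $e^{t(H-\lambda)}|_W$ tends to a projection fixing $v$. So the fields converge to $\xi^kv$, which therefore lies in $N$.

Pull this field back by the group generated by $\exp\mathfrak s$. This replaces $\xi$ by any nonzero $\xi'\in W^*$; for $n=1$, $\xi$ was already arbitrary. A further pullback by $\mathrm{Id}+(0,\eta'w)$ with $\xi'(w)=1$ replaces $\xi'$ by $\xi'+\eta'$. This proves (3). ∎

**Lemma 5.** *If $G$ is elliptic and $\dim K=\infty$, then $\mathbb F=\mathbb C$. Moreover, there is a real linear surjection $\pi:E\to\mathbb C^r$, injective on $W$, under which $G$ descends to a group of complex linear maps.*

*Proof.* Regard forms on $E$ as forms on $V$. Apply $p(\partial)$ to the field in Lemma 4(3) with $k=2d$. This gives $p(\eta)=0$ for all $\eta\in R$ with $\eta|_W\ne0$, and by continuity for all $\eta\in R$. Thus $R$ contains no nonzero real form. Hence $\mathbb F=\mathbb C$ and $R\cap\overline R=0$.

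Let the components of $\pi$ be a complex basis of $R$. Their real and imaginary parts are linearly independent, so $\pi$ is onto. The other claims follow from Lemma 4(1). ∎

*Proof of Theorem 4.* Replacing $h$ by $Dh(0)^{-1}h$, we may assume that $G$ is connected. We show by induction on $\dim E$ that $h$ is entire on every quotient $E$ as above. Choose $W\subset E$. By induction, the map $\bar h$ induced on $E/W$ is entire.

Suppose $\dim K=\infty$. By Lemma 5, $h$ descends under $\pi$ to a holomorphic map of $\mathbb C^r$, so $\pi\circ h$ is entire. The map $\pi$ and the projection to $E/W$ are jointly injective. Hence $h$ is entire.

Suppose $\dim K<\infty$. By Lemma 3, in a splitting $E=W\oplus E/W$ we have
$$h(z,y)=(A(y)z+u(y),\ \bar h(y)).$$
By Lemma 2, $(Dh)^{-1}$ is entire, and so is its block $A^{-1}$. By the same lemma,
$$y\mapsto (Dh\circ h^{-1})(0,\bar h(y))=Dh\big(-A(y)^{-1}u(y),\,y\big)$$
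is entire. Its upper blocks consist of $A$ and the columns $\partial_ju-(\partial_jA)A^{-1}u=A\,\partial_j(A^{-1}u)$. So $A$ and $A^{-1}u$ are entire, and hence $h$ is entire.

Thus $h$ and $h^{-1}$ are entire on $V$. By the identity theorem, their extensions are inverse to each other. ∎

## C Proof of Theorem 1

We assume that $g=f'^{-1}\circ f$ is not affine. Steps 1–3 choose an invariant subspace $W$ and derive a functional equation on its cosets. There are three cases for $W$. They are ruled out in Step 4, in Step 5, and in Steps 6–8.

**Step 1: Normalization and choice of $W$.** Put $h=Dg(0)^{-1}(g-g(0))$. Then $Dh(0)=\mathrm{Id}$, and $Dh$ takes values in a conjugate of $G$. Replace $G$ by the closed group generated by the matrices $Dh(x)$. This group is connected and elliptic, and a subspace is invariant exactly when every $Dh(x)$ preserves it. By Theorem 4, $h$ is entire.

Let $\ell_i$ be the coordinate forms and $m_j$ the rows of $Dg(0)$. Define the functions
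$$s_i=\ell_i,\qquad t_j=m_j\circ h$$
on $V$. Both families are global coordinate systems. Under $\mathbb P$, both have a joint law in $\mathcal P$. The situation is symmetric under exchanging $(h,\mathbb P,\ell,m)$ with $(h^{-1},h_*\mathbb P,m,\ell)$.

For a linear form $\xi$, the function $\xi\circ h$ is affine exactly when $G$ fixes $\xi$. Since $h$ is not affine, the common kernel of these forms is a nonzero invariant subspace. Let $W$ be a minimal nonzero invariant subspace of it. Then
$$\xi\circ h\text{ affine}\quad\Longrightarrow\quad\xi|_W=0. \tag{1}$$
Set $I=\{i:\ell_i|_W\ne0\}$ and $J=\{j:m_j|_W\ne0\}$. Both sets are nonempty.

Apply Lemmas 3 and 5 with $E=V$. Since holomorphic automorphisms of $\mathbb C$ are affine, one of the following holds.

- **Case A:** $W=\mathbb Rw$ is a line.
- **Case B:** $\dim W\ge2$ and all fibre maps $h_y$ are linear. We put $\mathbb F=\mathbb R$.
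- **Case C:** $W=\mathbb C^n$ with $n\ge2$, all $h_y$ are holomorphic automorphisms, and not all are linear. We put $\mathbb F=\mathbb C$.

In Case A, the field $(Dh)^{-1}w\in\mathcal L$ is $W$-valued. Its derivative has rank at most one and therefore vanishes. Hence $h(x+\tau w)=h(x)+\tau w$. We rescale the sources so that $\ell_i(w)=m_j(w)=1$ for $i\in I$ and $j\in J$.

In Cases B and C, let $\lambda_i$ and $\mu_j$ be the $\mathbb F$-linear forms on $W$ with real parts $\ell_i|_W$ and $m_j|_W$.

**Step 2: Transversality.** In Case A, any two of the functions $s_i$ ($i\in I$) and $t_j$ ($j\in J$) have a nonconstant difference. For a pair $s_i,t_j$ this follows from (1), and otherwise it is clear. All these functions have derivative $1$ along $w$. So the wedge product of any two of their differentials is not identically zero.

In Cases B and C we claim that, for $i\in I$ and $j\in J$,
$$\lambda_i\wedge\big(\mu_j\circ Dh(x)|_W\big)\not\equiv0. \tag{2}$$
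Otherwise $x=0$ shows that $\mu_j$ is a multiple of $\lambda_i$. Then every $Dh(x)$ preserves $\ker\lambda_i$. Since $\dim_{\mathbb F}W\ge2$, this contradicts minimality of $W$. By analyticity, the set $\Omega$ on which none of the expressions (2) vanishes is open and dense.

**Step 3: The functional equation.** Let $U_i$ and $U_j'$ be the largest open subsets of $\mathbb R$ on which the laws of $s_i$ and $t_j$ have positive continuous densities. Write these densities as $e^{a_i}$ and $e^{b_j}$. By independence, the largest open set on which $\mathbb P$ has a positive continuous density is
$$U=\{s_i\in U_i\text{ for all }i\}=\{t_j\in U'_j\text{ for all }j\}\ne\emptyset .$$
We claim that $U_i=\mathbb R$ for $i\in I$. Similar boundary arguments appear in [3, 17].

Suppose $c\in\partial U_i$. A relatively open piece of the hyperplane $\Sigma=\{s_i=c\}$ lies in $\partial U$. It is therefore covered by the finitely many closed sets $\{t_j\in\partial U'_j\}$, and one of them contains a ball of $\Sigma$. Since $\partial U_j'$ contains no interval, $t_j$ is constant on that ball. By analyticity it is constant on $\Sigma$. So $dt_j$ is a nonzero multiple of $\ell_i$ at each point of $\Sigma$, and in particular $j\in J$.

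In Case A, $t_j-s_i$ is constant along $w$ and on $\Sigma$, hence constant. This contradicts Step 2. In Cases B and C, every coset of $W$ meets $\Sigma$ in a real hyperplane on which the expression (2) vanishes. That expression is constant or holomorphic on the coset, so it vanishes everywhere. This again contradicts Step 2.

The claim follows, and by symmetry $U_j'=\mathbb R$ for $j\in J$. In particular $U+W=U$. On $U$, the change of variables formula reads
$$\sum_i a_i(s_i)=\sum_j b_j(t_j)+\log|\det Dh|+\text{const}.$$
The determinant is the product of $\det(Dh|_W)$ and a factor that is constant on cosets of $W$. Thus, for $y\in U$ and $z\in W$,
$$\sum_{i\in I}a_i\big(s_i(y)+\ell_i(z)\big)=\sum_{j\in J}b_j\big(t_j(y)+m_j(h_y(z))\big)+\log|\det Dh_y(z)|+c(y). \tag{3}$$

From now on $i$ ranges over $I$ and $j$ over $J$. In each case we will show that all $a_i,b_j$ are polynomials. Since $e^{a_i}$ and $e^{b_j}$ are integrable on $\mathbb R$, these polynomials then have even degree at least two and negative leading coefficient. We will write $\rho$ for the largest of their degrees, and $\alpha_i,\beta_j\le0$ for their coefficients of degree $\rho$.

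**Step 4: Case A.** Differentiating along $w$ gives $\sum a_i'(s_i)=\sum b_j'(t_j)$ as distributions on $U$. By Step 2 we may apply Lemma 1 with $u_1=s_i$. We obtain
$$\sum_{r=1}^m c_r\,a_i^{(r+1)}(s_i)=0\quad\text{on }U,$$
where the $c_r$ are analytic and constant along $w$, and $c_m\not\equiv0$. Identify $U$ with $\mathbb R\times(U/W)$ using the coordinate $s_i$. Integrate against a test function on $U/W$ that is not orthogonal to $c_m$. This gives a nontrivial equation with constant coefficients for $a_i$. So all $a_i$, and by symmetry all $b_j$, are exponential polynomials.

By (3), for each $y\in U$ the function
$$\tau\mapsto\sum a_i(s_i(y)+\tau)-\sum b_j(t_j(y)+\tau) \tag{4}$$
is constant. Suppose a frequency $\kappa\ne0$ occurs in some $a_i$ or $b_j$. Let $r$ be the highest power of $\tau$ that accompanies it in any of these functions. The coefficient of $\tau^re^{\kappa\tau}$ in (4) gives a nontrivial linear relation between the functions $e^{\kappa s_i}$ and $e^{\kappa t_j}$ on $U$. Since $h$ is entire, the relation holds on $\mathbb C^d$. By Step 2, this contradicts Borel's theorem.

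So all $a_i,b_j$ are polynomials. The coefficients of $\tau^\rho$ and $\tau^{\rho-1}$ in (4) give
$$\sum\alpha_i=\sum\beta_j<0,\qquad \sum\alpha_is_i=\sum\beta_jt_j+\text{const}.$$
The second identity holds on $U$ and hence on $V$. Thus $\xi=\sum\beta_jm_j$ has $\xi\circ h$ affine and $\xi(w)<0$. This contradicts (1).

**Step 5: Case B.** Write $h_y=A_y=Dh(y)|_W$. Fix $i_0\in I$ and let $y\in U\cap\Omega$. Every nonconstant term of (3) is a function of one linear form in $z$. No form $m_j\circ A_y$ is proportional to $\lambda_{i_0}$.

For each term whose form is not proportional to $\lambda_{i_0}$, differentiate (3) along a vector in the kernel of that form on which $\lambda_{i_0}=1$. The number $q\ge1$ of derivatives does not depend on $y$. We obtain
$$\sum_{i:\ \lambda_i=\gamma_i\lambda_{i_0}}\gamma_i^q\,a_i^{(q)}\big(s_i(y)+\gamma_i\tau\big)=0$$
as distributions in $\tau$. We can vary $s_{i_0}(y)$ slightly while keeping the other $s_i(y)$ fixed. So $a_{i_0}^{(q)}$ is invariant under small translations, hence constant. Thus all $a_i$, and by symmetry all $b_j$, are polynomials.

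The terms of degree $\rho$ in (3) give
$$\sum\alpha_i\,\ell_i(z)^\rho=\sum\beta_j\,m_j(A_yz)^\rho .$$
This holds for $y\in U$, and by analyticity for all $y\in V$. All summands are nonpositive and not all coefficients vanish, so $\alpha_i<0$ for some $i$.

Substitute $z=A_y^{-1}w$ with $w\in W$ fixed. It follows that $y\mapsto\ell_i(Dh(y)^{-1}w)$ is bounded on $V$. By Lemma 2 this function is annihilated by $p(\partial)$, so it is constant. Hence every $Dh(y)$ preserves $W\cap\ker\ell_i$. This contradicts minimality of $W$.

**Step 6: In Case C the log-densities are exponential polynomials.** For fixed $y\in U$ put $u_j=\mu_j\circ h_y$. Let $\varphi$ be an entire logarithm of the complex Jacobian determinant of $h_y$. Then (3) becomes
$$\sum a_i\big(s_i(y)+\operatorname{Re}\lambda_i\big)=\sum b_j\big(t_j(y)+\operatorname{Re}u_j\big)+\varphi+\overline\varphi+c(y)\quad\text{on }\mathbb C^n. \tag{5}$$
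Let $y\in U\cap\Omega$ and fix $i_0\in I$. Collect the indices with $\lambda_i=\gamma_i\lambda_{i_0}$ for some $\gamma_i\in\mathbb C$, and set
$$F(\zeta)=\sum_{\gamma_i\in\mathbb C}a_i\big(s_i(y)+\operatorname{Re}(\gamma_i\zeta)\big),\qquad F_0(\tau)=\sum_{\gamma_i\in\mathbb R}a_i\big(s_i(y)+\gamma_i\tau\big).$$

Apply Lemma 1 over $\mathbb C$, with $\lambda_{i_0}$ as the first function, to eliminate the remaining $\lambda_i$ and all $u_j$. The operator $T$ involves only holomorphic derivatives and satisfies $T1=0$. So it annihilates $\overline\varphi+c(y)$, and we get
$$\sum_{r=1}^m c_r\,(\partial^rF)\circ\lambda_{i_0}=T\varphi,$$
where the $c_r$ and $T\varphi$ are holomorphic.

Let $\tau_0\in\mathbb R$. A nonzero holomorphic function cannot vanish on a real hyperplane. So there is $z_0$ with $c_m(z_0)\ne0$ such that $\zeta_0=\lambda_{i_0}(z_0)$ has real part $\tau_0$. Take complex linear coordinates with $\zeta=\lambda_{i_0}$ as the first. Divide by $c_m$, and average the other coordinates against a test function concentrated near $z_0$. On a disc around $\zeta_0$ this gives
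$$\partial^mF+\sum_{r<m}e_r(\zeta)\,\partial^rF=e(\zeta) \tag{6}$$
with holomorphic $e_r$ and $e$.

Equation (6) is elliptic, so $F$ is real analytic near $\zeta_0$. Write $F(\zeta)=\widetilde F(\zeta,\bar\zeta)$, with $\widetilde F(\zeta,\omega)$ holomorphic near $(\zeta_0,\bar\zeta_0)$. Then $\widetilde F(\cdot,\omega)$ solves (6) for each $\omega$. Hence the functions $\partial_\omega^l\widetilde F(\cdot,\bar\zeta_0)$, $l\ge1$, lie in the $m$-dimensional space $\mathcal E$ of holomorphic solutions of the homogeneous equation.

For each non-real $\gamma_i$, take the real directional derivative that annihilates $\operatorname{Re}(\gamma_i\zeta)$ and maps $\operatorname{Re}\zeta$ to $1$. Let $Q$ be the product of these derivatives and $q$ its order. Then $QF=F_0^{(q)}(\operatorname{Re}\zeta)$. So $F_0$ is analytic near $\tau_0$. Moreover, all the functions
$$\zeta\mapsto F_0^{(q+l)}\big((\zeta+\bar\zeta_0)/2\big),\qquad l\ge1,$$
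lie in the finite-dimensional space $\mathcal E+\partial\mathcal E+\dots+\partial^q\mathcal E$. They are therefore linearly dependent, which is a constant coefficient equation for $F_0$ near $\tau_0$. Since $\tau_0$ was arbitrary, $F_0$ is analytic on $\mathbb R$ and is an exponential polynomial.

Now vary $s_{i_0}(y)$ alone. It follows that $a_{i_0}(\cdot+\delta)-a_{i_0}$ is an exponential polynomial for all small $\delta$. Take two incommensurable values of $\delta$ and a nonzero constant coefficient operator $P$ that annihilates both differences. The distribution $Pa_{i_0}$ has two incommensurable periods, so it is constant. Thus all $a_i$, and by symmetry all $b_j$, are exponential polynomials.

**Step 7: In Case C the log-densities are polynomials.** Suppose $b_{j_0}$ is not a polynomial, and let $y\in U\cap\Omega$. Since the $a_i,b_j$ are entire, we can polarize (5). That is, we evaluate holomorphic functions at $z$ and antiholomorphic ones at an independent point $z'$. With $z'=h_y^{-1}(w)$ this gives
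$$\sum a_i\Big(s_i(y)+\tfrac{\lambda_i(z)+\overline{\lambda_i(z')}}2\Big)=\sum b_j\Big(t_j(y)+\tfrac{u_j(z)+\overline{\mu_j(w)}}2\Big)+\varphi(z)+\overline{\varphi(z')}+c(y).$$

For each $\mu_j$ that is not a complex multiple of $\mu_{j_0}$, differentiate in $w$ along a vector on which $\mu_j=0$ and $\mu_{j_0}=1$. The number $q$ of derivatives is positive because $n\ge2$, so the term $\varphi(z)$ disappears. At $w=0$ we obtain
$$B(u_{j_0}(z))=\sum_i B_i(\lambda_i(z)), \tag{7}$$
where the $B_i$ are exponential polynomials and
$$B(\zeta)=\sum_{j:\ \mu_j=\gamma_j\mu_{j_0}}\overline{\gamma_j}^{\,q}\;b_j^{(q)}\big(t_j(y)+\gamma_j\zeta/2\big).$$
For small $\delta\ne0$, the difference $b_{j_0}^{(q)}(\cdot+\delta)-b_{j_0}^{(q)}$ is not a polynomial. By varying $t_{j_0}(y)$ alone, we can therefore choose $y\in U\cap\Omega$ so that $B$ is not a polynomial.

Then $B$ has order one, and the right side of (7) has order at most one. By Pólya's theorem, $u_{j_0}$ is affine on each complex line through $0$. Since $u_{j_0}(0)=0$, it is a linear form. As $y\in\Omega$, it is not proportional to any $\lambda_i$. Differentiating (7) along suitable vectors in the kernels of the $\lambda_i$ now shows that $B$ is a polynomial. This is a contradiction. So all $b_j$, and by symmetry all $a_i$, are polynomials.

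**Step 8: Conclusion in Case C.** Let $y\in U$ and $\rho_j=\deg b_j$. There are $\varepsilon,C>0$ such that
$$b_j(t_j(y)+\tau)\le C-\varepsilon|\tau|^{\rho_j}. \tag{8}$$
Average (5) over the circle $\theta\mapsto e^{\mathrm i\theta}z$. The mean of $\varphi+\overline\varphi$ does not depend on $z$, so
$$\int_0^{2\pi}\big|\operatorname{Re}u_j(e^{\mathrm i\theta}z)\big|^{\rho_j}\,d\theta\le C'(1+|z|)^\rho .$$
The homogeneous component of $u_j$ of degree $r\ge1$ equals $\frac1\pi\int_0^{2\pi}e^{-\mathrm ir\theta}\operatorname{Re}u_j(e^{\mathrm i\theta}z)\,d\theta$. By Hölder's inequality, $u_j$ is a polynomial of degree at most $\rho/\rho_j$. So $h_y$ is a polynomial automorphism and $\varphi$ is constant. If $\beta_j<0$, then $u_j$ is linear, that is,
$$m_j\circ h_y=m_j\circ Dh(y)|_W. \tag{9}$$

Define the real spans
$$\Gamma=\operatorname{span}\{\ell_i|_W:\alpha_i<0\},\qquad\Gamma'=\operatorname{span}\{m_j|_W:\beta_j<0\}.$$
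Suppose $\Gamma$ annihilates $z\in W$. For real $\tau\to\infty$, the left side of (5) at $\tau z$ is then $O(\tau^{\rho-1})$. By (8) and (9), this forces $m_j(Dh(y)z)=0$ whenever $\beta_j<0$. Hence
$$\Gamma'\circ Dh(y)|_W\subset\Gamma$$
for $y\in U$, and by analyticity for all $y\in V$.

Taking $y=0$ gives $\Gamma'\subset\Gamma$, and symmetry gives $\Gamma=\Gamma'\ne0$. The common kernel of $\Gamma$ is therefore a proper invariant subspace of $W$, so it is zero. Now (9) shows that $h_y$ is linear for $y\in U$, and by analyticity for all $y$. This contradicts the definition of Case C.

All three cases are impossible, so $g$ is affine. ∎

## D Proofs for the results on non-elliptic groups

*Proof of Theorem 2.* Let $v\xi^\top\in\mathfrak g$ be nonzero. After scaling, $c=\xi^\top v\in\{0,1\}$. In both cases $\mathrm{Id}+\theta v\xi^\top\in G$ for all $\theta\ge0$. Put
$$\sigma(\tau)=\log(1+e^\tau),\qquad h(x)=x+\sigma(\xi^\top x)\,v .$$
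Then $Dh\in G$. Moreover $\xi^\top h(x)=\psi(\xi^\top x)$, where $\psi=\mathrm{id}+c\sigma$ is a bi-Lipschitz analytic diffeomorphism of $\mathbb R$. Hence $h$ is a diffeomorphism, and $h\in\mathcal D_G$.

Two pairs consisting of a nonzero vector and a nonzero covector are linearly equivalent if they have the same pairing. So there is an invertible $A$ with
$$A^{-1}v=(1+c,1,0,\dots,0)^\top,\qquad \xi^\top A=(1,-1,0,\dots,0).$$
Let $Mx=(x_1-x_2,x_2,\dots,x_d)$, and set $f=h\circ A$ and $f'=AM^{-1}$. Then
$$f'^{-1}(f(s))=\big(\psi(s_1-s_2),\ \log(e^{s_1}+e^{s_2}),\ s_3,\dots,s_d\big). \tag{10}$$

Let the $e^{s_i}$ be independent standard exponential variables. The ratio and the sum of $e^{s_1}$ and $e^{s_2}$ are independent, so (10) has independent components. The first is a bi-Lipschitz analytic image of a logistic variable. The others, like the $s_i$, are logarithms of gamma variables. All have positive analytic densities and an exponential tail, so none is Gaussian. Finally, the map (10) is not in $\mathcal S_{\rm reparam}$. ∎

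*Proof of Theorem 3.* Suppose that $\Theta$ exists. Let $a\in C_d$, and let $\chi$ be a smooth cutoff function with small support and $\chi(0)=1$. The field $X(s)=\chi(|s-a|^2)\,\Theta(s-a)$ has the form $\Theta\nabla H$. So $DX\in\mathfrak g$ and $\operatorname{div}X=0$. Its flow
$$\Phi_t(s)=a+\exp\big(t\chi(|s-a|^2)\Theta\big)(s-a)$$
therefore has Jacobian in $G$ and preserves $\nu$. It is analytic in $t$ and equals the identity near $\partial C_d$. Comparison with $f_t=\mathrm{id}$ shows that $G$ is not locally identifiable.

Conversely, let $f_t$ and $\Phi_t$ violate Definition 4. They agree outside a compact cube $C'\subset C_d$. They push $\nu|_{C'}$ forward to the same measure, so they map $C'$ onto the same set. Hence $\Psi_t=\Phi_t^{-1}\circ f_t$ is a smooth family of volume preserving diffeomorphisms of $C_d$, equal to the identity outside $C'$.

By analyticity in $t$, there is a least $k\ge1$ with $\partial_t^k(f_t-\Phi_t)|_{t=0}\not\equiv0$. Then
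$$\Psi_t=\mathrm{id}+t^kX+O(t^{k+1})\quad\text{in }C^1,$$
where $X\ne0$ is smooth, compactly supported and divergence-free. Fix $s_0\in C_d\setminus C'$ and let $A_t=Df_t(s_0)=D\Phi_t(s_0)$. Then $A_t(D\Psi_t)A_t^{-1}\in G$, so $A_0(DX)A_0^{-1}\in\mathfrak g$.

The condition of the theorem is invariant under conjugation, since $A^{-1}\Theta SA=(A^{-1}\Theta A^{-\top})(A^\top SA)$. We may therefore assume that $G$ is connected and $X\in\mathcal L$.

We use Appendix B with $E=V$ and any minimal nonzero invariant subspace $W$. For nonzero $w\in W$, the field $Y=\partial_wX\in\mathcal L$ is nonzero, $W$-valued, compactly supported and divergence-free. After a translation, $Y|_W$ is a nonzero, compactly supported, divergence-free element of $\mathcal K$. It is not polynomial, so $\dim K=\infty$ by Lemma 3. It is not holomorphic, so $\mathbb F=\mathbb R$. It is divergence-free and nonconstant, so $n\ge2$.

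Since $DY(x)\in N_0$ for all $x$, the field $Y$ is constant along the common kernel of the space $R$ from Lemma 4. By compact support this kernel is zero, so $R=V^*$. By Lemma 4(2), $\mathfrak g$ contains every linear map $V\to W$ whose restriction to $W$ lies in $\mathfrak s$.

Let $\iota$ be the matrix of the inclusion $W=\mathbb R^n\to\mathbb R^d$. Let $\Theta_0$ be a nonzero skew-symmetric $n\times n$ matrix, taken to be the inverse of the matrix of the symplectic form if $\mathfrak s$ is symplectic. Put $\Theta=\iota\Theta_0\iota^\top\ne0$. For symmetric $S$, the map $\Theta S$ is $W$-valued, and its restriction to $W$ is $\Theta_0(\iota^\top S\iota)\in\mathfrak s$. Hence $\Theta S\in\mathfrak g$. ∎
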